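# Identifying the Direction of Monotonic Effects on Directed Acyclic Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a direct effect is known to be monotonic and that its direction is to be learned from observational data. This problem is considered for causal directed acyclic graphs on which any edges between observed variables may be signed and the hidden variables are independent common causes with unrestricted effects. The observed density is assumed positive and the signed effects are assumed not to vanish. When the observed ancestors of the outcome range over all integers or all real numbers, the direction is shown to be identified if and only if the graph contains a *signed instrument*. This condition can be checked in polynomial time. For finite ranges it remains sufficient, and it remains necessary provided certain nodes share a hidden cause with the outcome. Without that proviso it is not necessary: a new inequality constraint can reveal the direction on graphs with no instrument. For binary variables, deciding whether the direction is identified is shown to be NP-hard.

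**Keywords:** directed acyclic graphs, identification, instrumental variables, monotonicity, unmeasured confounding

## 1. Introduction

Signs on the edges of a graph have long been used to reason about the direction of dependence. Wellman (1990) and Druzdzel and Henrion (1993) gave rules for propagating them. VanderWeele and Robins (2009, 2010) gave them a causal interpretation and used them to sign bias and to test for unmeasured confounding. They observed that weak monotonic effects are identifiable when every variable is measured. This leaves open which signs can be learned when some variables are not.

For interventional distributions, the corresponding question was settled by Tian and Pearl (2002), Shpitser and Pearl (2006) and Huang and Valtorta (2006). The direction of a monotonic effect can be identified when its size is not. For the three-variable instrumental graph, the work of Imbens and Angrist (1994) and Machado et al. (2019) shows that a monotonic instrument reveals the direction. Burgess and Small (2016) showed that an instrument without monotonicity can mislead. Maiti et al. (2025) used monotonicity on general graphs to identify certain counterfactual probabilities, and van Seeventer and Salehkaleybar (2026) studied the identification of signs in linear stochastic differential equations. We know of no published necessary and sufficient condition for identifying the direction of an edge on a general non-parametric signed graph.

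In this paper we give such a condition for variables ranging over ℤ or ℝ, under the assumptions of Sections 2 and 4. Its sufficiency follows by combining known tools. The main result is its necessity: when the condition fails, a positive effect, a negative effect and no effect can produce the same observed data. We also show that finite ranges behave differently. They admit further inequality constraints, and for binary variables no complete polynomial-time criterion exists unless P = NP.

Section 2 fixes notation and Section 3 gives a motivating example. Section 4 defines signed instruments. Section 5 contains the main result and returns to the example. Section 6 treats finite ranges, and Section 7 discusses what remains open. All proofs are in Appendix A.

## 2. Notation and Directed Acyclic Graphs

Let $G$ be a directed acyclic graph with a set $V$ of observed nodes and some further hidden nodes. The hidden nodes have no parents, are mutually independent and may take values in any space. We write $U$ for the vector of hidden variables, $X_v$ for the variable at an observed node $v$, and $pa_v$ for the values of its observed parents. Two observed nodes are *siblings* if they have a common hidden parent. A directed path is *through* a set $N$ if all of its nodes, except possibly the first, lie in $N$.

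The range of each observed node is specified along with the graph. It is either ℝ or a set of at least two consecutive integers, and we call it *unbounded* if it is ℝ or ℤ. Densities are taken with respect to Lebesgue or counting measure. A number $y$ is a *cut point* of a range if the range contains points $\le y$ and points $>y$.

A model consists of laws for the hidden variables and a conditional density $k_v(x_v\mid pa_v,u)$ for each $v\in V$, depending on $u$ only through the hidden parents of $v$. For $K\subseteq V$ put

$$q_K(x)=E\prod_{v\in K}k_v(x_v\mid pa_v,U).$$

This is the density of $K$ when the other observed nodes are set by intervention. The observed density is $q_V$, which we assume throughout to be positive almost everywhere.

## 3. Motivating Example

**Example 1.** VanderWeele and Robins (2009) consider smoking $A$, hypercholesterolemia $R$, cardiovascular disease $Y$ and a measured confounder $Q$. Take the edges to be $A\to R\to Y$, $A\to Y$ and an edge from $Q$ to each of $A$, $R$ and $Y$. A hidden variable $U$ affects $Y$ and possibly $R$. They take the sign of $A\to Y$ as known and test whether $U$ affects $R$.

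Suppose instead that $U$ is believed to affect $R$. The researcher is prepared to sign all other edges between observed variables and to assume that the direct effect of smoking is monotonic. Must the data then reveal its direction? Would it help to randomize a drug that lowers cholesterol? Section 5 answers both questions.

## 4. On the Definition of a Signed Instrument

Each edge between observed nodes is positive, negative or unsigned. Edges from hidden nodes are unsigned, and an unsigned edge imposes no restriction.

**Definition 1.** A model satisfies a positive sign on $w\to v$ if $P(X_v>y\mid pa_v,u)$ is non-decreasing and not constant in $x_w$, for every cut point $y$ and all values of the other arguments. For a negative sign, "non-decreasing" is replaced by "non-increasing". We write $\mathcal P(G)$ for the set of observed laws of models satisfying all signs of $G$.

This is the weak monotonic effect of VanderWeele and Robins (2009), with the added requirement that the effect not vanish. Some such requirement is needed, since an absent effect would otherwise have both signs. The sign of a path is the product of the signs of its edges, and is undefined if any of them is unsigned.

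Fix an observed node $Y$ and a non-empty set $D$ of signed edges into $Y$. The main case is a single edge $A\to Y$. Let $G^+=G$. Let $G^-$ be obtained by reversing the signs in $D$, and $G^0$ by deleting the edges in $D$.

**Definition 2.** The direction of $D$ is *identified* if $\mathcal P(G^+)\cap\mathcal P(G^-)=\varnothing$.

**Definition 3.** The *closure* $S$ of $Y$ is the largest set of observed nodes containing $Y$ such that $S$ is connected under the sibling relation and each member has a directed path to $Y$ through $S$. Put $T=S\setminus\{Y\}$. Let $I$ be the set of observed nodes outside $S$ with a child in $S$.

To compute $S$, start with $V$ and alternate two steps until nothing changes. First keep only $Y$ and its ancestors within the current set. Then keep only the sibling-connected component of $Y$. Any set with the two defining properties survives both steps, so the process ends at $S$. This set underlies the C-trees of Shpitser and Pearl (2006) and the criterion of Drton et al. (2011) for linear models.

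**Definition 4.** Let $N$ be a set of observed nodes containing $Y$. An observed node $w\ne Y$ is *coherent relative to $N$* if it has a directed path to $Y$ through $N$, and all such paths end with an edge of $D$ and have the same defined sign $s(w)$. When $N$ is not mentioned, it is $S$. A *signed instrument* for $D$ is a coherent node of $I$.

A parent of $Y$ can be a signed instrument for its own edge. Paths that leave $S$ play no part in the definition. Coherence can be decided in one pass backwards from $Y$ (see A.5), so all signed instruments can be found in polynomial time.

## 5. Signed Instruments and the Direction of Monotonic Effects

Fix a cut point $y$ for $Y$ and put

$$\mu(x_I)=\int 1(x_Y>y)\,q_S(x)\,dx_S .$$

The first lemma is an application of the factorization of Tian and Pearl (2002). The second is a strict form of Wellman's (1990) propagation rule.

**Lemma 1.** *The function $\mu$ is determined almost everywhere by the observed law.*

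**Lemma 2.** *Let $N\ni Y$ be a set of observed nodes, each having a directed path to $Y$ through $N$. Let $C$ be the set of its observed parents outside $N$, and put*

$$r(x_C,u)=\int 1(x_Y>y)\prod_{v\in N}k_v\,dx_N .$$

*If all directed paths from $Z\in C$ to $Y$ through $N$ are positive, then $r$ is non-decreasing and not constant in $z$, for all values of its other arguments. If they are all negative, the same holds with "non-increasing".*

**Proposition 1.** *Let $Z$ be a signed instrument for $D$. As a function of $z$, the quantity $s(Z)\mu$ is non-decreasing and not constant under $G^+$, non-increasing and not constant under $G^-$, and constant under $G^0$. The sets $\mathcal P(G^+)$, $\mathcal P(G^-)$ and $\mathcal P(G^0)$ are therefore pairwise disjoint.*

For the converse we use the fact that a variable can increase with each of its parents while encoding an arbitrary function of them. Fix $\varphi:\mathbb Z\to\mathbb Z$ such that every set $\varphi^{-1}(c)$ is unbounded above and below. For instance, list the integers as $c_0,c_1,\ldots$, and put $\varphi(0)=0$ and $\varphi(2^jm)=c_j$ for odd $m$.

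**Lemma 3.** *Let $c:\mathbb Z^k\to\mathbb Z$ be any function, and suppose $\varphi(x_0)=c(p_0)$. There is a function $F:\mathbb Z^k\to\mathbb Z$, strictly increasing in each argument, with $\varphi\circ F=c$ and $F(p_0)=x_0$.*

We can now state the main result.

**Proposition 2.** *Suppose that every node of $T\cup I$ has unbounded range. The following are equivalent:*

1. *The direction of $D$ is identified.*
2. *$\mathcal P(G^+)\cap\mathcal P(G^0)=\varnothing$.*
3. *There is a signed instrument for $D$.*

*If these fail, there are structural equation models for $G^+$, $G^-$ and $G^0$ on one sample space that give the same values to all observed variables. Their structural equations are monotonic along every signed edge.*

By the last sentence, assuming monotonicity for each individual would not restore identification. Proposition 2 also covers the case in which many directions are unknown at once.

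**Corollary 1.** *Suppose that all ranges are unbounded, and let $E$ be any set of signed edges. Then $\mathcal P(G)$ is disjoint from $\mathcal P(G')$ for every $G'\ne G$ obtained by reversing some signs in $E$ if and only if each edge of $E$ has a signed instrument in $G$.*

The next corollary is a converse to the identification of local average effects by Imbens and Angrist (1994).

**Corollary 2.** *Suppose that all ranges are ℤ and that $A\to Y$ has no signed instrument. There are two models with the same observed law, satisfying all other signs, in which a unit increase in $A$ has direct effect $+1$ for every individual and $-1$ for every individual, respectively. Hence no weighted average of these direct effects is identified.*

**Example 2.** Consider the edges $Z\to A\to Y$, $Z\to M$, $A\to M$ and $M\to Y$, with one hidden cause shared by $A$ and $Y$. Let $Z\to A$ be positive and let $D=\{A\to Y\}$. Here $Z$ is not an instrument in the usual sense. It affects $Y$ through $M$, and conditioning on $M$ opens the collider at $A$. However, $S=\{A,Y\}$ and $I=\{Z,M\}$, so $Z$ is a signed instrument. For discrete variables, the direction of $A\to Y$ is the direction in which

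$$\mu(z,m)=\sum_a P(Y>y\mid z,a,m)\,P(a\mid z)$$

changes with $z$.

**Example 1 (Revisited).** If $U$ does not affect $R$, then $S=\{Y\}$ and $A$ is its own signed instrument. Proposition 1 then gives the constraint tested by VanderWeele and Robins (2009).

If $U$ affects $R$, then $S=\{R,Y\}$ and $I=\{A,Q\}$. Neither $A$ nor $Q$ is coherent, so for unbounded variables the direction is not identified, however the other edges are signed. The construction is short in this case. Take all other signs to be positive. By Lemma 3, $R$ can increase strictly with $A$ and $Q$ while satisfying $\varphi(R)=U-A$. Put

$$Y=\lambda\{A+\varphi(R)-U\}+h(R)+Q+\varepsilon_Y,\qquad \lambda\in\{-1,0,1\},$$

with $h$ steep enough that $Y$ increases with $R$. The direct effect is $\lambda$, yet the term in braces is always zero.

A randomized drug $Z$ whose only edge is a negative edge into $R$ is a signed instrument for $R\to Y$ but not for $A\to Y$. It therefore leaves the direction of the direct effect unidentified. Proposition 3 below gives the same answers for binary variables.

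## 6. Finite Ranges and Monotonic Effects

The construction behind Proposition 2 needs unbounded ranges. A different construction covers all finite ranges on a large class of graphs. The class includes every graph in which each sibling-connected component has a hidden parent common to all its members.

**Proposition 3.** *Suppose that all ranges are finite and that every coherent node of $T$ is a sibling of $Y$. Then statements 1–3 of Proposition 2 are equivalent. If they fail, there are conditional distributions $\kappa_v$ such that*

$$f(x_Y\mid x_{T\cup I})\prod_{v\ne Y}\kappa_v(x_v\mid pa_v)$$

*belongs to $\mathcal P(G^+)\cap\mathcal P(G^-)$ for every $f$ in a non-empty open set of conditional distributions.*

The condition on siblings cannot be dropped. With finite ranges, two groups of causes that can be adjusted for separately may together do the work of an instrument.

**Proposition 4.** *Suppose that all ranges are finite. Let $N$ and $C\ne\varnothing$ be as in Lemma 2, with every node of $C$ coherent relative to $N$. Let $c^{1}$ put each $w\in C$ at its greatest value if $s(w)$ is positive and at its least value otherwise. Let $c^{0}$ do the opposite. Partition $C$ into $F_1$ and $F_0$, and suppose there are sets $W_i$ of observed nodes, disjoint from $F_i$, such that*

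- *no node of $C\cup W_0\cup W_1$ lies in $N$ or descends from $N$, and*
- *$F_i$ is d-separated from the hidden parents of $N$ given $W_i$, for $i=0,1$.*

*Then*

$$\Delta=\sum_{w}P(Y>y\mid F_1=c^1_{F_1},W_1=w)P(W_1=w)-\sum_{w}P(Y>y\mid F_0=c^0_{F_0},W_0=w)P(W_0=w)$$

*is positive under $G^+$, negative under $G^-$ and zero under $G^0$.*

Appendix B gives a graph on six observed nodes for which the direction is identified when they are binary and is not identified when they are real-valued.

Finding the partition in Proposition 4 resembles a two-colouring problem. Call a set of vertices of a hypergraph *independent* if it contains no hyperedge. The hypergraph is two-colourable when two independent sets cover its vertices.

**Lemma 4.** *Suppose that a hypergraph on $\{1,\ldots,n\}$ with non-empty hyperedges is not two-colourable. Let $c=(c_1,\ldots,c_n)$, where each $c_i$ is a block of $2n+2$ bits. There are a function $\delta(c)$, strictly increasing in every bit, and a positive probability mass function $\pi(c)$ such that $E_\pi[\delta\mid c_F]=0$ for every independent set $F$.*

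**Proposition 5.** *It is NP-hard to decide, for a signed graph whose observed variables are all binary, whether the direction of a given edge is identified.*

## 7. Concluding Remarks

Under the assumptions of Sections 2 and 4, signed instruments account for all identification of the direction of a monotonic direct effect among unbounded variables. Finite ranges carry further information, and deciding whether it suffices is computationally hard.

Identification here means identification at every law in the model. When it fails, particular laws may still reveal the direction, as Machado et al. (2019) show for the instrumental graph. We have not treated total effects or signs on edges from hidden variables. We have also not given an exact criterion for finite ranges on general graphs. Proposition 5 limits the form that such a criterion could take.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

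Suppose that $q_K$ is known, positive and finite almost everywhere. If $K'\subseteq K$ contains every parent in $K$ of its members, then integrating out the other nodes in reverse topological order gives $q_{K'}=\int q_K\,dx_{K\setminus K'}$. In particular $q_{K_i}$ is known, where $K_i$ consists of the first $i$ nodes of $K$ in a topological order.

Now let $K'$ be a sibling-connected component of $K$. Then $q_{K_i}=q_{K_i\cap K'}\,q_{K_i\setminus K'}$, because the two factors involve different hidden variables. Hence $q_{K'}$ is the product of $q_{K_i}/q_{K_{i-1}}$ over those $i$ for which the $i$th node lies in $K'$.

Both operations preserve positivity and finiteness almost everywhere, and they are the two steps leading from $V$ to $S$. So $q_S$ and $\mu$ are determined. ∎

### A.2 Proof of Lemma 2

Call a function *rising* in an argument if it is non-decreasing and not constant in that argument for all values of the others. We use three facts about bounded functions.

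(a) An average of rising functions is rising. Indeed, by monotone convergence, the difference between its limits at the two ends of the range is an average of positive numbers.

(b) If $h$ is rising and $w\to v$ is positive, then $\int h(t)k_v(t\mid pa_v,u)\,dt$ is rising in $x_w$. The integral equals $\inf h+\int_{\inf h}^{\sup h}P\{h(X_v)>c\mid pa_v,u\}\,dc$. Each probability here is a survivor function at a cut point, so (a) applies.

(c) If $\Phi(a,b)$ is non-decreasing in both arguments and rising in one, then $\Phi(a,a)$ is rising. If that argument is the first, then $\Phi(a',a')-\Phi(a,a)\ge\Phi(a',a_0)-\Phi(a,a_0)$ for $a\le a_0\le a'$, and the right side can be made positive. The other case is symmetric.

Suppose that the paths are positive; otherwise reverse the order of $Z$. Let $v_1,\ldots,v_m=Y$ be the nodes reached from $Z$ through $N$, in topological order. The paths from any one $v_i$ to $Y$ through $N$ have a common sign, since each extends a fixed path from $Z$ to $v_i$. Reverse the order of those $v_i$ for which this sign is negative. All edges from $Z,v_1,\ldots,v_m$ into $N$ are then positive.

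The remaining nodes of $N$ have no parent among $Z,v_1,\ldots,v_m$. Hold them fixed, together with $u$ and the other nodes of $C$. Put $h_m=1(x_Y>y)$ and $h_{i-1}=\int h_i\,k_{v_i}\,dx_{v_i}$. We claim that $h_i$ is non-decreasing in $z,x_{v_1},\ldots,x_{v_i}$ and rising in each of these that has a child among $v_{i+1},\ldots,v_m$.

The claim holds for $i=m$. If it holds for $i$, then $h_i$ is rising in $x_{v_i}$, because $v_i$ is $Y$ or has a later child. For an argument $x_w$ of $h_{i-1}$, let $\Phi(a,b)$ be the defining integral with $x_w=a$ in $h_i$ and $x_w=b$ in $k_{v_i}$. Then $\Phi$ is non-decreasing in both arguments. It is rising in $b$ if $w\to v_i$, by (b), and rising in $a$ if $w$ has a later child, by (a). Fact (c) gives the claim for $i-1$.

Thus $h_0$ is rising in $z$. The function $r$ is an average of $h_0$ over the remaining nodes of $N$, under a law not depending on $z$, so (a) completes the proof. ∎

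### A.3 Proof of Proposition 1

With $N=S$ we have $\mu(x_I)=E\,r(x_I,U)$. Lemma 2 and fact (a) give the assertions for $G^+$ and $G^-$. In $G^0$ there is no directed path from $Z$ to $Y$ through $S$, so integrating out the descendants of $Z$ within $S$ shows that $\mu$ does not depend on $z$.

Models for all three graphs are models for $G$ with its signs removed. By Lemma 1, equal observed laws therefore give almost everywhere equal functions $\mu$. A non-decreasing, non-constant function on one of our ranges cannot agree almost everywhere with a non-increasing one. Fubini's theorem now gives disjointness. ∎

### A.4 Proof of Lemma 3

Put $F(p_0)=x_0$. Exhaust $\mathbb Z^k$ by finite boxes, starting from $\{p_0\}$ and adding one face at a time.

When an upper face is added, take its points in non-decreasing order of coordinate sum. A new point $p$ then lies below no earlier point in the coordinatewise order. Choose $F(p)\in\varphi^{-1}(c(p))$ larger than all values chosen so far. When a lower face is added, take its points in non-increasing order of coordinate sum, and choose $F(p)\in\varphi^{-1}(c(p))$ smaller than all values chosen so far. Each step preserves strict monotonicity. ∎

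### A.5 Proof of Proposition 2

By Proposition 1, statement 3 implies statements 1 and 2. Suppose that no node of $I$ is coherent. We construct the three models, at first using ℤ in place of every range ℝ.

**Edges.** Regard $Y$ as coherent, with $s(Y)=1$. Call an edge $w\to v$ from an observed node into $S$ *rigid* if it is signed, $v$ is coherent and, when $v=Y$, the edge belongs to $D$. Its *polarity* is its sign multiplied by $s(v)$. Call all other edges from observed nodes into $S$ *loose*.

Every $w\in T\cup I$ has an edge into $S$. Splitting paths at their first edge shows that $w$ is coherent exactly when all its edges into $S$ are rigid and have one polarity, which is then $s(w)$. An incoherent node therefore has a loose edge, or has rigid edges of both polarities.

Define

$$\phi_w(x)=\begin{cases}s(w)x,&w\in T\text{ coherent},\\ \varphi(x),&w\in T\text{ incoherent},\\ 0,&w\in I.\end{cases}$$

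We choose functions $g_{wv}:\mathbb Z\to\mathbb Z$ on the edges into $S$ so that

$$\sum_{v\in S:\,w\to v}g_{wv}=\phi_w\qquad(w\in T\cup I),\tag{1}$$

and so that, on each rigid edge, the polarity times $g_{wv}$ is non-decreasing and unbounded in both directions. There are three cases.

- If $w$ is coherent, then $w\in T$. If it has $k$ children in $S$, use the functions $s(w)\lfloor(x+j)/k\rfloor$ for $j=0,\ldots,k-1$. Their sum is $s(w)x$.
- If $w$ has a loose edge, give each rigid edge its polarity times $x$. Put the remainder required by (1) on one loose edge and zero on the others.
- Otherwise both polarities occur. Begin with polarity times $x$ on each edge, and let $\rho$ be the remainder. Take an integer-valued $h$ with $h(x+1)-h(x)=1+|\rho(x+1)-\rho(x)|$. Both $h$ and $h+\rho$ are strictly increasing. Add $h+\rho$ on an edge of positive polarity and $-h$ on an edge of negative polarity.

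**Hidden variables.** We make hidden variables cancel along a tree, as Shpitser and Pearl (2006) and Evans (2021) do with modular arithmetic on unsigned graphs. Take a spanning tree of $S$ under the sibling relation, rooted at $Y$. For $v\in T$ let $\zeta_v$ be independent variables with support ℤ. Include $\zeta_v$ in a hidden parent shared by $v$ and its parent in the tree. Put $\zeta_Y=0$ and

$$e_v=\zeta_v-\sum_{v'\text{ a child of }v\text{ in the tree}}\zeta_{v'}\qquad(v\in S).$$

Each $e_v$ is a function of the hidden parents of $v$, and $\sum_{v\in S}e_v=0$. The map from $(\zeta_v)_{v\in T}$ to $(e_v)_{v\in T}$ is a bijection of $\mathbb Z^T$, inverted by summing over subtrees. Thus $(e_v)_{v\in T}$ has full support.

**Equations for $T$.** We arrange that

$$\phi_v(X_v)=\sum_{w\to v}g_{wv}(X_w)+e_v\qquad(v\in T).\tag{2}$$

If $v$ is coherent, (2) defines $X_v$. Every signed edge into $v$ is rigid, so $X_v$ is monotonic in the required direction along it.

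If $v$ is incoherent with $k$ observed parents, give it an independent error $(p_0,x_0)$ with support $\mathbb Z^{k+1}$. For each value of this error and of $e_v$, apply Lemma 3 to the right side of (2), reversing the coordinates of negative parents. Impose $F(p_0)=x_0$ whenever this is consistent with (2). Let $X_v=F(pa_v)$. Then $X_v$ is strictly monotonic along every signed edge, and every solution of (2) has positive conditional probability.

Now let

$$L=\sum_{w\to Y}g_{wY}(X_w)+e_Y .$$

Adding this to the equations (2) and using (1) gives

$$L+\sum_{v\in T}\phi_v(X_v)=\sum_{w\in T\cup I}\phi_w(X_w)+\sum_{v\in S}e_v=\sum_{w\in T}\phi_w(X_w).$$

Hence $L=0$ at every sample point.

**The other equations.** Let $\sigma_{wv}$ be the sign of $w\to v$, or zero if it is unsigned. Let the $\varepsilon_v$ be independent errors with support ℤ. Choose integer-valued $h_w$ with $h_w(x+1)-h_w(x)=1+|g_{wY}(x+1)-g_{wY}(x)|$. For $\lambda\in\{-1,0,1\}$ put

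$$X_Y=\lambda L+\sum_{(w\to Y)\notin D}\sigma_{wY}h_w(X_w)+\varepsilon_Y,\qquad X_v=\sum_{w\to v}\sigma_{wv}X_w+\varepsilon_v\quad(v\notin S).$$

If one of these nodes has a range smaller than ℤ, replace its value by the nearest point of the range. The edges of $D$ have their given signs when $\lambda=1$ and the opposite signs when $\lambda=-1$. They are absent when $\lambda=0$. The functions $h_w$ preserve all other signs into $Y$. Since $L=0$, no observed value depends on $\lambda$.

**Verification.** Along a signed edge into $S$, the structural function before truncation is unbounded in both directions for every value of the errors and hidden variables. The survivor function at a cut point therefore has limits 0 and 1 and is not constant. For a node outside $S$, it is strictly monotonic because $\varepsilon_v$ has full support. So Definition 1 holds.

Any configuration of the observed nodes is obtained by choosing $(e_v)_{v\in T}$ to satisfy (2) and then choosing the errors. It therefore has positive probability.

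Finally, if $v$ has range ℝ, add to $X_v$ an independent uniform variable on $[0,1)$, and let its children use $\lfloor X_v\rfloor$. The density remains positive. Each new survivor function is a convex combination of two old ones, so all signs still hold. ∎

### A.6 Proofs of Corollaries 1 and 2

For Corollary 1, necessity follows from Proposition 2 by reversing a single sign. For sufficiency, choose an edge $A\to Y$ on which $G$ and $G'$ differ, with $Y$ earliest in a topological order. Let $Z$ be a signed instrument for it in $G$. Every path from $Z$ to $Y$ through $S$ ends with $A\to Y$, and its other edges have the same signs in both graphs. By Lemma 2, $\mu$ is monotonic and not constant in $z$, in opposite directions under $G$ and $G'$. Disjointness follows as in A.3.

For Corollary 2, note that any child of $A$ in $T$ is incoherent, since its paths cannot end with $A\to Y$. So either $Y$ is the only child of $A$ in $S$, or $A$ has a loose edge. In both cases A.5 gives $g_{AY}(x)=\sigma_{AY}x$. Take $\lambda=\pm1$. ∎

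### A.7 Proof of Proposition 3

Suppose that there is no signed instrument, and use the terminology of A.5. Let the range of $v$ be $\{0,\ldots,m_v\}$ and put $d_v(t)=1(t=m_v)-1(t=0)$. For $v\ne Y$ define

$$\kappa_v(t\mid pa_v)=\frac1{m_v+1}+\frac{d_v(t)}{m_v}\sum_{w\to v}\beta_{wv}x_w .$$

For small coefficients this is a positive distribution, and it satisfies the sign of each non-zero $\beta_{wv}$. Under it, $\rho_v=x_v-m_v/2-\sum_w\beta_{wv}x_w$ has mean zero. For $v\notin S$, fix small coefficients of the required signs and put $k_v=\kappa_v$.

**Coefficients.** We assign coefficients to all edges from observed nodes into $S$, including those into $Y$. Put $t_Y=1$ and $t_w=\sum_{v\in S}\beta_{wv}t_v$ for $w\in T\cup I$. Working backwards, we make $t_w$ non-zero with sign $s(w)$ for coherent $w$, and zero for incoherent $w$. We also select one child of $w$ in $S$ as its *reader*.

- Suppose $w$ has a loose edge. Its reader is the head of such an edge. Give small non-zero coefficients of the required signs to its signed edges into incoherent nodes. Give coefficient zero to its other edges.
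- Suppose all its edges are rigid. Its reader is any child in $S$. Give all these edges small non-zero coefficients of the required signs. If both polarities occur, choose the magnitudes so that $t_w=0$.

Now replace each zero coefficient on a rigid edge by $\epsilon>0$ times the sign of that edge. No such edge leads from a node to its reader. Comparing coefficients gives

$$\sum_w\beta_{wY}x_w=\sum_{v\in T}t_v(\rho_v+m_v/2)+\sum_{w\in I}t_wx_w .$$

Let $T_c$ be the set of coherent nodes of $T$. Since $t_w\to0$ as $\epsilon\to0$ for all other $w\in T\cup I$, we obtain

$$\sum_w\beta_{wY}x_w=\sum_{v\in T_c}t_v(\rho_v+m_v/2)+\omega_\epsilon(x_{T\cup I}),\tag{3}$$

where $\omega_\epsilon\to0$ uniformly.

**Hidden variables.** We use product perturbations, in the spirit of Evans (2018). All hidden bits below are independent and uniform on $\{-1,1\}$. For $v\in T_c$, place a bit $\xi_v$ in a hidden parent shared by $v$ and $Y$.

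Take a spanning tree of $S$ under the sibling relation. For each configuration $j$ of $T\cup I$ and each tree edge, place a bit in a hidden parent shared by the ends of that edge. For $v\in S$, let $R_v^j$ be the product of the bits for $j$ on the tree edges at $v$. Let $1_v^j$ indicate that $x_w=j_w$ for every $w$ whose reader is $v$. For $v\in T$, choose a function $\chi_v^j(x_v)$ with sum zero and $\chi_v^j(j_v)=1$. Define

$$k_v=\kappa_v(1+\eta\xi_v\rho_v)+\gamma\sum_jR_v^j1_v^j\chi_v^j\quad(v\in T),\qquad b^j=R_Y^j1_Y^j,$$

omitting the term in $\eta$ when $v\notin T_c$. Each $k_v$ sums to one.

Write $p_0=\prod_{v\in T}\kappa_v$. A product of $R_v^j$ over a subset of $S$ has mean zero unless the subset is empty or all of $S$, because any other subset contains exactly one end of some tree edge. Expanding the product of the $k_v$ therefore gives

$$E\prod_{T}k_v=p_0,\qquad E\Big[\xi_w\prod_Tk_v\Big]=\eta\rho_wp_0,\qquad E\Big[b^j\prod_Tk_v\Big]=\gamma^{|T|}1(x_{T\cup I}=j).\tag{4}$$

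The last identity uses the fact that every node of $T\cup I$ has a reader. Put

$$\delta=\sum_w\beta_{wY}x_w-\sum_{v\in T_c}t_v\Big(\frac{\xi_v}\eta+\frac{m_v}2\Big)-\gamma^{-|T|}\sum_jp_0(j)\,\omega_\epsilon(j)\,b^j .$$

This is a function of the observed and hidden parents of $Y$. By (3) and (4), $E[\delta\prod_Tk_v]=0$ at every $x$.

**Choice of constants.** First fix $\gamma>0$ so that, with $\eta=0$ and for all small $\epsilon$, each $k_v$ is positive and has strictly monotonic survivor functions along signed edges. This is possible because the term in $\gamma$ does not depend on parents with coefficient $\pm\epsilon$.

Next fix $\epsilon$ so small that $\delta$ is strictly monotonic, in the given direction, along each edge $w\to Y$ of $D$. Its last term tends to zero. That term depends on $x_w$ only if $Y$ is the reader of $w$, and then $\beta_{wY}$ is fixed and non-zero. Finally fix $\eta>0$ small enough to preserve the properties of the $k_v$.

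Let $f_0$ be a positive conditional distribution for $Y$ of the same form as the $\kappa_v$. Give it non-zero coefficients of the required signs on signed edges outside $D$, and zero coefficients elsewhere. For small $|\lambda|$, the choice

$$k_Y=f_0+\lambda\,d_Y\,\delta$$

gives a model for $G^+$, $G^-$ or $G^0$ according as $\lambda$ is positive, negative or zero. In each case the observed density is $f_0\prod_{v\ne Y}\kappa_v$. Together with Proposition 1, this proves the equivalence.

For the last assertion, add $\gamma^{-|T|}\sum_jp_0(j)\{f(x_Y\mid j)-f_0(x_Y\mid j)\}b^j$ to $k_Y$. By (4), this replaces $f_0$ by $f$ in the observed density. For fixed small $\lambda\neq0$, positivity and all signs persist when $f$ is close to $f_0$. ∎

### A.8 Proof of Proposition 4

Let $U_N$ denote the hidden parents of $N$. By the first condition, $P(Y>y\mid C,W_i,U_N)=r(C,U_N)$, with $r$ as in Lemma 2. Put

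$$\Omega_i=\frac{1(F_i=c^i_{F_i})}{P(F_i=c^i_{F_i}\mid W_i)} .$$

Then $\Delta=E[\Omega_1r(C,U_N)]-E[\Omega_0r(C,U_N)]$. By the second condition, $E[\Omega_i\mid U_N]=1$.

Let $c^*$ agree with $c^1$ on $F_1$ and with $c^0$ on $F_0$. Under $G^+$, Lemma 2 gives $r(C,U_N)\ge r(c^*,U_N)$ when $\Omega_1>0$, and the reverse inequality when $\Omega_0>0$. Therefore

$$E[\Omega_1r(C,U_N)]\ \ge\ E\,r(c^*,U_N)\ \ge\ E[\Omega_0r(C,U_N)].$$

If $F_0\ne\varnothing$, then $r(c^1,u)>r(c^*,u)$ for every $u$. Since $P(C=c^1)>0$, the first inequality is strict. Similarly, the second is strict if $F_1\ne\varnothing$. So $\Delta>0$.

Under $G^-$ all inequalities are reversed. Under $G^0$, the function $r$ does not depend on $C$, so $\Delta=0$. ∎

### A.9 Proof of Lemma 4

Let $\mathcal L$ be the span of all functions of $c_F$, as $F$ ranges over the independent sets. Let $\mathcal H_F$ be the space of functions of $c_F$ that sum to zero in each block of $F$. Under counting measure, the space of all functions is the orthogonal sum of the $\mathcal H_F$. The space $\mathcal L$ is the sum of those with $F$ independent.

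The strings of length $2n+2$ with exactly $n+1$ ones are pairwise incomparable, and there are at least $2^{n+1}$ of them. Assign two such strings $\alpha_F,\beta_F$ to each independent $F$, using no string twice. Whenever $c_i\in\{\alpha_F,\beta_F\}$ for all $i\notin F$, label $c$ by $(-1)^m$, where $m$ is the number of $i\notin F$ with $c_i=\beta_F$.

Points arising from different sets $F,F'$ are incomparable, because some block lies outside $F\cup F'$. Points arising from the same $F$ with different patterns outside $F$ are also incomparable. The labels therefore extend to a non-decreasing function $\ell$ with values $\pm1$: put $\ell(c)=1$ exactly when $c$ is at or above a point labelled $1$.

We claim that $p\in\mathcal L$ and $\ell p\ge0$ imply $p=0$. Fix an independent $F$ and a value $c_F$, and sum $\ell p$ over the patterns of $\alpha_F,\beta_F$ outside $F$. The sum is zero, because every independent $F'$ omits some block outside $F$. Each term is non-negative, so each is zero. In particular, $p$ vanishes whenever all blocks outside $F$ equal $\alpha_F$.

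If $p\ne0$, choose a maximal $F$ whose component $p_F\in\mathcal H_F$ is non-zero, and set the other blocks to $\alpha_F$. Every other non-zero component becomes a function omitting some block of $F$, and so is orthogonal to $p_F$. The components cannot then sum to zero. This proves the claim.

Stiemke's (1915) theorem states that if a subspace of $\mathbb R^d$ contains no non-zero non-negative vector, then its orthogonal complement contains a strictly positive vector. Applied to $\ell\mathcal L$, it gives $w\in\mathcal L^\perp$ with $\ell w>0$. Let $\delta$ be $\ell$ plus a small positive multiple of the number of ones in $c$, so that $\delta$ has the sign of $\ell$. Let $\pi$ be proportional to $w/\delta$. Then $\pi>0$ and $\pi\delta\in\mathcal L^\perp$, as required. ∎

### A.10 Proof of Proposition 5

Deciding whether a hypergraph is two-colourable is NP-complete (Lovász, 1973). Given a hypergraph on $\{1,\ldots,n\}$ with non-empty hyperedges, we build a graph of polynomial size.

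Its observed nodes are $A$, $Y$, a block $C_i$ of $2n+2$ nodes for each vertex $i$, and a node $B_{e,i}$ for each hyperedge $e$ and each $i\in e$. There is an unsigned edge from $B_{e,i}$ to each node of $C_i$, and a positive edge from each node of each block to $A$. The edge in question is $A\to Y$, with positive sign in $G^+$.

A hidden node $U_0$ is a parent of every block node, and a hidden node $U_*$ is a parent of $A$ and $Y$. Each hyperedge $e=\{i_1,\ldots,i_r\}$ gives a chain

$$U_0\to B_{e,i_1}\leftarrow H_{e,1}\to B_{e,i_2}\leftarrow\cdots\to B_{e,i_r}\leftarrow H_{e,r}\to A,$$

where the $H_{e,l}$ are hidden. Write $U_e=H_{e,r}$.

**The two-colourable case.** Apply Proposition 4 with $N=\{A,Y\}$, partitioning the blocks by colour. For a colour class $F$, take the adjustment set $\{B_{e,i}:i\in F\}$.

Consider a path from the blocks of $F$ to a hidden parent of $N$ that is open given this set. Every node on it is an ancestor of an endpoint or of an adjusted node. The path thus avoids $A$, $Y$, and all $C_i$ and $B_{e,i}$ with $i\notin F$. It cannot use an edge from an adjusted node $B_{e,i}$ to $C_i$. So it must pass through $U_0$ and along a whole chain. This is impossible, because $F$ contains no hyperedge. The direction is therefore identified.

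**The other case.** Take $\delta$ and $\pi$ from Lemma 4. The space $\mathcal L^\perp$ is spanned by products of one-block functions in which the factors on some hyperedge all sum to zero. A function with sum zero is a linear combination of differences of two point masses. Hence

$$\pi(c)\delta(c)=\sum_{j\ge1}\theta_j\prod_{i\in e_j}\frac{1(c_i=a_{ji})-1(c_i=a'_{ji})}2\prod_{i\notin e_j}1(c_i=a_{ji})\tag{5}$$

for finitely many hyperedges $e_j$ and strings $a_{ji},a'_{ji}$. By exchanging one pair of strings if necessary, we may take each $\theta_j>0$.

Code $A$, $Y$ and the $B_{e,i}$ by $\pm1$. Let $U_*$ and the $H_{e,l}$ be uniform signs. Let $U_0$ have independent components consisting of uniform signs $R_{e,i}$, an index $J$ and a configuration $C^0$. Take $P(J=j)=\gamma\theta_j$ for $j\geq1$, with the remaining probability on $J=0$. Put

$$H_{e,0}=\prod_{i\in e}R_{e,i},\qquad B_{e,i_l}=H_{e,l-1}H_{e,l},\qquad \tau_{e,i}=R_{e,i}B_{e,i}.$$

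Given $U_0$, the vector $B$ is uniform. It follows that $\tau$, $B$, $J$ and $C^0$ are independent, that $\tau$ is uniform, and that $U_e=\prod_{i\in e}\tau_{e,i}$.

If $J=0$, put $C=C^0$. If $J=j\ge1$, put $C_i=a'_{ji}$ when $i\in e_j$ and $\tau_{e_j,i}=-1$, and put $C_i=a_{ji}$ otherwise. Each block is then a function of its parents. Since $\pi>0$, for small $\gamma>0$ the law of $C^0$ can be chosen so that $C$ has law $\pi$.

By (5), $E[1(C=c)\sum_eU_e]=\gamma\pi(c)\delta(c)$. Also $B$ is independent of $C$ and the $U_e$ jointly. Thus

$$M=\delta(C)-\gamma^{-1}\sum_eU_e$$

satisfies $E[M\mid C,B]=0$. Choose $\eta>0$ with $|\eta M|<1/2$, and define

$$P(A=a\mid C,U)=\frac{1+a(\eta M+U_*/2)}2,\qquad P(Y=t\mid A,U)=\frac{1+\lambda t(A-2U_*)/4}2 .$$

All edges from the blocks to $A$ are positive. The edge $A\to Y$ is positive, negative or absent according as $\lambda$ is $1$, $-1$ or $0$.

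Given $(C,B)$, the pair $(A,U_*)$ has probabilities $(1+au_*/2)/4$. So $A$ is uniform and $E[U_*\mid A,C,B]=A/2$. Hence $Y$ is uniform given all other observed variables, whatever the value of $\lambda$. The three models have the same positive observed law, and the direction is not identified. ∎

## Appendix B. Counterexample

This example shows that neither the condition on ranges in Proposition 2 nor the condition on siblings in Proposition 3 can be omitted.

Take observed nodes $B_1,B_2,C_1,C_2,A,Y$, with unsigned edges $B_i\to C_i$, positive edges $C_i\to A$, and $D=\{A\to Y\}$. Take four hidden nodes with children

$$\{C_1,C_2,B_1\},\qquad\{B_1,B_2\},\qquad\{B_2,A\},\qquad\{A,Y\}.$$

The closure of $Y$ contains all six observed nodes. Thus $I$ is empty and there is no signed instrument. By Proposition 2, the direction of $A\to Y$ is not identified when the variables are real-valued.

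This is the graph of A.10 for the single hyperedge $\{1,2\}$, with blocks of size one. The argument there shows that $C_i$ is d-separated from the hidden parents of $\{A,Y\}$ given $B_i$. When the variables are binary, Proposition 4 therefore shows that

$$\sum_bP(Y=1\mid C_1=1,B_1=b)P(B_1=b)-\sum_bP(Y=1\mid C_2=0,B_2=b)P(B_2=b)$$

always has the sign of $A\to Y$.
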